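\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\rz}{\mathsf{z}}
\newcommand{\rp}{\mathsf{p}}
\newcommand{\ru}{\mathsf{u}}
\newcommand{\rv}{\mathsf{v}}
\newcommand{\rA}{\mathsf{A}}
\newcommand{\rB}{\mathsf{B}}
\newcommand{\rW}{\mathsf{W}}
\newcommand{\rT}{\mathsf{T}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calO}{\mathcal{O}}

\title{A Forward-Mode Proof of the Auto-Differentiation\\ Correction for Neural ODEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Why does a three-point average repair the oscillating gradient of a Leapfrog ODE-net? Xu, Chen and Li showed that the averaged gradient matches the gradient of the underlying neural ODE to second order at every layer. We give a short, self-contained proof of this theorem under the same hypotheses. Each averaged component is a single directional derivative. When that derivative is propagated forward through the network, the averaging weights turn out to be a second order starting procedure for Leapfrog on the variational equation. The theorem then follows from the ordinary convergence of Leapfrog, with no discrete adjoint. The companion theorem for 2-stage explicit Runge--Kutta (ERK) networks follows in the same way.
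\end{abstract}

\section{Introduction}

How much analysis does it take to justify a corrected gradient for a neural ODE? For Leapfrog networks, we show that the textbook convergence proof of the scheme is enough, once at most four steps of a linear recursion have been written out.

A neural ODE~\cite{Chen18} is implemented through a time discretization, called an ODE-net. Auto-differentiation gives the exact gradient of the discrete loss, but this need not approximate the gradient of the continuous loss. For Leapfrog with step size $h$, Xu, Chen and Li~\cite{XCL} found that the two differ by an oscillation of size $\calO(1)$. They proposed to average neighboring components with the weights $(\frac14,\frac12,\frac14)$, modified at the ends. Their main theorem~\cite[Theorem~3.2]{XCL} says that the remaining error is $\calO(h^2)$ at every layer.

Their proof, the only one we know, follows the reverse mode of differentiation. It derives the discrete adjoint by Lagrange multipliers, introduces two auxiliary adjoint sequences and two auxiliary gradients, and splits the error into three terms. These are bounded through five lemmas and two corollaries~\cite[Section~SM2]{XCL}. The difficulty is that the discrete adjoint oscillates across the whole network. One must therefore show that averaging nearly commutes both with the adjoint recursion and with the assembly of the gradient. This raises two questions:
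\begin{itemize}
\item \emph{Can the theorem be proved without estimating an oscillating sequence?}
\item \emph{What do the interior weights and the boundary weights have in common?}
\end{itemize}

Both are answered by averaging first and differentiating afterwards. One component of the averaged gradient is the derivative of the loss along a perturbation of at most three nearby layers. Past those layers, the perturbation of the state obeys Leapfrog for the variational equation. So the only thing to check is that the first two values of this Leapfrog run are accurate to $\calO(h^2)$. Every row of weights, interior or boundary, achieves exactly this.

The tools are classical. The duality between variational and adjoint equations, and the fact that differentiating a scheme gives the same scheme for the variational equation, are reviewed for Runge--Kutta methods by Sanz-Serna~\cite[Section~3]{SS16}; see also~\cite{Hager00,Walther07}. Discrete adjoints of multistep methods are in general inconsistent, although sensitivities to the initial value converge at the full order~\cite{Sandu08}. Beigel et al.~\cite{BMWB} prove weak and interior convergence for the adjoints of backward differentiation formulas, and Sirkes and Tziperman~\cite{ST97} discuss the spurious mode of the Leapfrog adjoint. The weights $(\frac14,\frac12,\frac14)$ are those of Gragg's smoothing step for the forward solution~\cite{Gragg65}. What we add is the observation that the correction in~\cite{XCL} is a starting procedure, and the proof that results from it. The theorems and the corrections themselves are due to Xu, Chen and Li.

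Section~\ref{sec:prelim} sets up the networks and their derivatives. Section~\ref{sec:correction} proves the Leapfrog result, Theorem~\ref{thm:LF}, and its ERK companion, Theorem~\ref{thm:ERK}. Section~\ref{sec:example} gives an example that can be checked by hand. The one standard estimate that we use is proved in full in Appendix~\ref{sec:apriori}. No result of~\cite{XCL} is assumed.

\section{Preliminaries}\label{sec:prelim}

\subsection{Neural ODEs and their discretizations}

Given $f:\mathbb{R}^d\times\mathbb{R}^n\to\mathbb{R}^d$ and a weight function $\theta:[0,1]\to\mathbb{R}^n$, the neural ODE is
\begin{equation}\label{eq:ODE}
z'(t)=f(z(t),\theta(t)),\qquad z(0)=x.
\end{equation}
Let $L$ be the depth, $h=1/L$ and $t_s=sh$. We write the two schemes for general values $\ru_s$ and slopes $\rv_s$, starting at any integer index $j\ge0$. \emph{Leapfrog} takes two starting values $\ru_j,\ru_{j+1}$ and sets
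\begin{equation}\label{eq:LF}
\ru_{k+1}=\ru_{k-1}+2h\rv_k,\qquad j<k<L.
\end{equation}
The \emph{2-stage ERK} scheme with parameter $\alpha\in(0,1)$ takes one starting value $\ru_j$ and sets
\begin{equation}\label{eq:ERK}
\ru_{k+\alpha}=\ru_k+\alpha h\rv_k,\qquad
\ru_{k+1}=\ru_k+h(b_1\rv_k+b_2\rv_{k+\alpha}),\qquad j\le k<L,
\end{equation}
where $b_2=\frac1{2\alpha}$ and $b_1=1-b_2$. The letter $s$ denotes any node of the scheme in use, that is, $k$ or $k+\alpha$.

An ODE-net computes states $\rz_s$ from $\rz_0=x$ by one of these schemes, with slopes $f(\rz_s,\theta_s)$. The Leapfrog net takes $\rz_1=\rz_0+hf(\rz_0,\theta_0)$ as its second starting value. The parameters $\Theta=\{\theta_s\}$ are independent variables, and all derivatives are evaluated at $\theta_s=\theta(t_s)$. We denote the Jacobians along the continuous and discrete trajectories by
\begin{align*}
A(t)&=\partial_zf(z(t),\theta(t)), & B(t)&=\partial_\theta f(z(t),\theta(t)),\\
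\rA_s&=\partial_zf(\rz_s,\theta_s), & \rB_s&=\partial_\theta f(\rz_s,\theta_s).
\end{align*}

\subsection{Gradients in forward mode}

For a training pair $(x,y)$ and an output function $g$, put $\phi(z)=\frac12|g(z)-y|^2$. The continuous and discrete losses are $\calE(\theta)=\phi(z(1))$ and $E(\Theta)=\phi(\rz_L)$, averaged over the data distribution $\mu$. Each gradient below is the $\mu$-average of the corresponding gradient for one pair, and our estimates are uniform on the support of $\mu$. We therefore fix one pair throughout. Gradients are row vectors.

The functional derivative of $\calE$ is
\begin{equation}\label{eq:grad}
\frac{\delta\calE}{\delta\theta}(t)=p^\top(t)B(t),\qquad\text{where}\quad
(p^\top)'=-p^\top A,\quad p^\top(1)=\nabla\phi(z(1)).
\end{equation}
Indeed, a variation $\eta$ of $\theta$ causes a variation $\zeta$ of $z$ with $\zeta'=A\zeta+B\eta$ and $\zeta(0)=0$. Then $(p^\top\zeta)'=p^\top B\eta$, so the variation of $\calE$ is $p^\top(1)\zeta(1)=\int_0^1p^\top B\eta\,\mathrm{d}t$. Likewise, if a matrix function $W$ solves the \emph{variational equation} $W'=AW$, then $(p^\top W)'=0$, and so
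\begin{equation}\label{eq:dual}
p^\top(1)W(1)=p^\top(t)W(t),\qquad 0\le t\le1.
\end{equation}

Now consider the Leapfrog net. For real weights $w_0,\dots,w_{L-1}$, define the $d\times n$ matrices $\rW_k=L\sum_iw_i\,\partial_{\theta_i}\rz_k$. The chain rule gives
\begin{equation}\label{eq:chain}
L\sum_iw_i\,\partial_{\theta_i}E=\nabla\phi(\rz_L)\,\rW_L.
\end{equation}
Differentiating each layer and using $Lh=1$, we obtain
\begin{equation}\label{eq:tangent}
\rW_{k+1}=\rW_{k-1}+2h\rA_k\rW_k+c_k\rB_k\quad(0\le k<L),\qquad \rW_{-1}=\rW_0=0,
\end{equation}
where $c_0=w_0$ and $c_k=2w_k$ for $k\ge1$. The case $k=0$ is the derivative of the Euler step, with $\rW_{-1}=0$ a convention.

\subsection{The source of the oscillations}

After the last nonzero weight, \eqref{eq:tangent} is Leapfrog for $W'=AW$. By \eqref{eq:grad} and \eqref{eq:dual}, it reproduces the gradient at $t_l$ if it follows the solution with $W(t_l)=B(t_l)$. Plain auto-differentiation uses the single weight $w_l=1$. For $l\ge1$ this starts Leapfrog from $(\rW_l,\rW_{l+1})=(0,2\rB_l)$, whereas both values should be close to $B(t_l)$. The oscillation is thus a starting error, and a correction only has to supply a better start.

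\section{Accuracy of the modified gradients}\label{sec:correction}

We work under the hypotheses of~\cite{XCL}.

\begin{assumption}\label{ass}
\emph{(a)} $f$ is $C^3$, and its derivatives are bounded by $C_a$.
\emph{(b)} $|f(z,\theta)|\le C_b(|\theta|^2+1)(|z|+1)$.
\emph{(c)} $g$ and $\nabla g$ are $C_c$-Lipschitz.
\emph{(d)} $\mu$ is supported in the ball of radius $C_d$ about the origin.
In addition, $\theta\in C^2([0,1])$.
\end{assumption}

The constants in $\calO(\cdot)$, and those written $C$, depend only on $C_a,C_b,C_c,C_d$, $\|\theta\|_{C^2}$, $|g(0)|$ and, for ERK, $\alpha$. They never depend on $L$ or on the layer. (The dependence on $|g(0)|$ enters through the size of $p$ and is implicit in~\cite{XCL}.) We write $X\simeq Y$ for $|X-Y|=\calO(h^2)$.

By (b), (d) and Gr\"onwall's inequality, $z$ is bounded. By (c) and (d), $\nabla\phi$ is bounded and Lipschitz on bounded sets, which is all that we use about the loss. Differentiating \eqref{eq:ODE} shows that $z$ is bounded in $C^3$, so $A$ and $B$ are bounded in $C^2$. Hence $p$ is bounded in $C^3$, and so is any solution of $W'=AW$ that is $\calO(1)$ at some time.

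Our only global error estimate is the second order convergence of the two schemes.

\begin{lemma}\label{lem}
Under Assumption~\ref{ass}, the following hold for either ODE-net.
\begin{enumerate}
\item[(i)] $\rz_s\simeq z(t_s)$ at every node. Consequently $\rA_s\simeq A(t_s)$, $\rB_s\simeq B(t_s)$ and $\nabla\phi(\rz_L)\simeq p^\top(1)$.
\item[(ii)] Let $W=\calO(1)$ solve $W'=AW$. Suppose that, from some index $j$ on, the matrices $\rW_s$ are generated by the same scheme with slopes $\rA_s\rW_s$, and that the starting values satisfy $\rW_s\simeq W(t_s)$. Then $\rW_L\simeq W(1)$.
\end{enumerate}
\end{lemma}

Both parts come from one Taylor expansion and one induction, given in Appendix~\ref{sec:apriori}.

\subsection{Leapfrog ODE-nets}

For $L\ge4$, the modified gradient of~\cite{XCL} is $(\bar\nabla_\Theta E)_l=\sum_{i=0}^{L-1}\rT_{l,i}\,\partial_{\theta_i}E$, where rows and columns are numbered from $0$ to $L-1$ and
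\begin{equation}\label{eq:T}
\renewcommand{\arraystretch}{1.25}
\rT=\begin{bmatrix}
1&\frac34&0&-\frac14&&\\
\frac12&\frac12&\frac14&&&\\
&\frac14&\frac12&\frac14&&\\
&&\ddots&\ddots&\ddots&\\
&&&\frac14&\frac12&\frac14\\
&&&&\frac14&\frac12
\end{bmatrix}.
\end{equation}

\begin{theorem}[{\cite[Theorem~3.2]{XCL}}]\label{thm:LF}
Under Assumption~\ref{ass}, the Leapfrog ODE-net satisfies
\[
\max_{0\le l\le L-1}\left|(L\bar\nabla_\Theta E)_l-\frac{\delta\calE}{\delta\theta}(t_l)\right|=\calO(h^2).
\]
\end{theorem}

\begin{proof}
Fix $l$, and take the weights $w_i=\rT_{l,i}$ in \eqref{eq:chain} and \eqref{eq:tangent}. Put $A_*=A(t_l)$ and $B_*=B(t_l)$, and let $W$ solve $W'=AW$ with $W(t_l)=B_*$. It suffices to prove that $\rW_L\simeq W(1)$, because then \eqref{eq:chain}, Lemma~\ref{lem}(i), \eqref{eq:dual} and \eqref{eq:grad} give
\[
(L\bar\nabla_\Theta E)_l=\nabla\phi(\rz_L)\rW_L\simeq p^\top(1)W(1)=p^\top(t_l)B_*=\frac{\delta\calE}{\delta\theta}(t_l).
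\]
At the nodes $l+i$ with $|i|\le4$, Taylor's formula and Lemma~\ref{lem}(i) give
\[
W(t_{l+i})\simeq B_*+ihA_*B_*,\qquad \rB_{l+i}\simeq B_*+ihB'(t_l),\qquad \rA_{l+i}=A_*+\calO(h).
\]
We now run \eqref{eq:tangent} until the nonzero weights are used up.

\emph{Rows $l\ge1$.} The nonzero coefficients are $(c_{l-1},c_l,c_{l+1})=(\frac12,1,\frac12)$, the last being absent if $l=L-1$. This includes $l=1$, since $c_0=w_0$. Thus $\rW_k=0$ for $k<l$, $\rW_l=\frac12\rB_{l-1}$, and
\[
\rW_{l+1}=\rB_l+h\rA_l\rB_{l-1}\simeq B_*+hA_*B_*\simeq W(t_{l+1}).
\]
If $l=L-1$, we are done. Otherwise one more step gives
\[
\rW_{l+2}=\tfrac12(\rB_{l-1}+\rB_{l+1})+2h\rA_{l+1}\rW_{l+1}\simeq B_*+2hA_*B_*\simeq W(t_{l+2}).
\]

\emph{Row $l=0$.} Here $(c_0,c_1,c_2,c_3)=(1,\frac32,0,-\frac12)$. Thus $\rW_1=\rB_0$, $\rW_2=\frac32\rB_1+2h\rA_1\rB_0$, and
\begin{align*}
\rW_3&=\rB_0+2h\rA_2\rW_2\simeq B_*+3hA_*B_*\simeq W(t_3),\\
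\rW_4&=\tfrac32\rB_1-\tfrac12\rB_3+2h(\rA_1\rB_0+\rA_3\rW_3)\simeq B_*+4hA_*B_*\simeq W(t_4).
\end{align*}

In both cases we have two consecutive accurate values $\rW_j,\rW_{j+1}$, with $j=l+1$ or $j=3$, and $c_k=0$ for all $k>j$. Lemma~\ref{lem}(ii) now gives $\rW_L\simeq W(1)$.
\end{proof}

\subsection{2-stage ERK ODE-nets}

For the ERK net, the correction in~\cite{XCL} is built from the auto-differentiation outputs $\rp_l^\top=\partial_{\rz_l}E$. By the chain rule, these are the solution of the discrete adjoint recursion used there, namely $\rp_L^\top=\nabla\phi(\rz_L)$ and
\[
\rp_l^\top=\rp_{l+1}^\top\,\partial_{\rz_l}\rz_{l+1}
=\rp_{l+1}^\top\bigl(I+hb_1\rA_l+hb_2\rA_{l+\alpha}+\tfrac{h^2}2\rA_{l+\alpha}\rA_l\bigr).
\]
The proof below does not need this recursion. For $0\le l<L$, the modified gradient is
\begin{equation}\label{eq:ERKmod}
\bar\partial_{\theta_l}E=\rp_l^\top\rB_l,\qquad
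\bar\partial_{\theta_{l+\alpha}}E=\bigl((1-\alpha)\rp_l+\alpha\rp_{l+1}\bigr)^\top\rB_{l+\alpha}.
\end{equation}

\begin{theorem}[{\cite[Theorem~3.4]{XCL}}]\label{thm:ERK}
Under Assumption~\ref{ass}, the 2-stage ERK ODE-net satisfies
\[
\left|\bar\partial_{\theta_s}E-\frac{\delta\calE}{\delta\theta}(t_s)\right|=\calO(h^2),\qquad s\in\{l,l+\alpha\},\quad 0\le l<L.
\]
\end{theorem}

A one-step scheme needs no starting procedure, so here our argument reduces to the standard one for Runge--Kutta sensitivities~\cite[Section~3.3]{SS16}.

\begin{proof}
Fix $0\le l\le L$. Let $\rW_s=\partial_{\rz_l}\rz_s$ for $s\ge l$, and let $W$ solve $W'=AW$ with $W(t_l)=I$. Differentiating the network shows that $\rW_s$ obeys \eqref{eq:ERK} with slopes $\rA_s\rW_s$ and the exact starting value $\rW_l=I$. By Lemma~\ref{lem} and \eqref{eq:dual},
\[
\rp_l^\top=\nabla\phi(\rz_L)\rW_L\simeq p^\top(1)W(1)=p^\top(t_l).
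\]
Since $p$ is bounded in $C^2$, it follows that $(1-\alpha)\rp_l+\alpha\rp_{l+1}\simeq p(t_{l+\alpha})$ for $l<L$. Inserting these estimates and $\rB_s\simeq B(t_s)$ into \eqref{eq:ERKmod} gives \eqref{eq:grad} at $t_s$, up to $\calO(h^2)$.
\end{proof}

\section{A worked example}\label{sec:example}

Take the Leapfrog net with $d=n=1$, $f(z,\theta)=az+\theta$ and $L=4$, the smallest depth at which every type of row of \eqref{eq:T} occurs. Put $\varepsilon=ah$. The table lists the raw, modified and continuous sensitivities of the final state.
\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{c|l|l|l}
l& L\,\partial_{\theta_l}\rz_4 & L\sum_i\rT_{l,i}\,\partial_{\theta_i}\rz_4 & W(1)\\ \hline
0& 4\varepsilon+8\varepsilon^3 & 1+4\varepsilon+6\varepsilon^2+8\varepsilon^3 & \exp(4\varepsilon)\\
1& 2+8\varepsilon^2 & 1+3\varepsilon+4\varepsilon^2+4\varepsilon^3 & \exp(3\varepsilon)\\
2& 4\varepsilon & 1+2\varepsilon+2\varepsilon^2 & \exp(2\varepsilon)\\
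3& 2 & 1+\varepsilon & \exp(\varepsilon)
\end{array}
\]
For small $\varepsilon$ the raw values alternate between about $0$ and about $2$. The modified values agree with the continuous ones up to $\calO(\varepsilon^2)$. They can be computed either by applying $\rT$ to the raw column or, as in our proof, by running \eqref{eq:tangent}.

\section{Conclusions}

Seen in forward mode, the oscillation in the gradient of a Leapfrog ODE-net is a starting error, and each row of the correction matrix of~\cite{XCL} removes it to second order. This reduces the accuracy theorem to the convergence of the scheme itself. Forward mode serves only in the proof. In practice the modified gradient is still obtained from one backward pass and one multiplication by $\rT$.

\appendix

\section{Proof of Lemma~\ref{lem}}\label{sec:apriori}

This is the classical argument from consistency and stability; see~\cite[Sections~II.3 and~III.4]{HNW}. Let $(u,\ru_s,\rv_s)$ stand for $(z,\rz_s,f(\rz_s,\theta_s))$ in part (i), and for $(W,\rW_s,\rA_s\rW_s)$ in part (ii). We prove (i) first and then use it in (ii). Put $e_s=|\ru_s-u(t_s)|$.

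In both parts $u$ is bounded in $C^3$. The starting errors are $\calO(h^2)$: in (i) because $\rz_0=z(0)$ and one Euler step has error $\calO(h^2)$, and in (ii) by hypothesis. Moreover,
\begin{equation}\label{eq:slope}
|\rv_s-u'(t_s)|\le C(e_s+h^2).
\end{equation}
In (i) this holds because $f$ is Lipschitz in $z$. In (ii) it follows from (i) and the identity
\[
\rv_s-u'(t_s)=\rA_s\bigl(\rW_s-W(t_s)\bigr)+\bigl(\rA_s-A(t_s)\bigr)W(t_s).
\]

\emph{Leapfrog.} Taylor's formula gives $u(t_{k+1})=u(t_{k-1})+2hu'(t_k)+\calO(h^3)$. Subtracting this from \eqref{eq:LF} and using \eqref{eq:slope}, we get $e_{k+1}\le e_{k-1}+Ch(e_k+h^2)$. Hence $M_k=h^2+\max(e_{k-1},e_k)$ satisfies $M_{k+1}\le(1+Ch)M_k$.

\emph{2-stage ERK.} Since $b_1+b_2=1$ and $\alpha b_2=\frac12$, Taylor's formula gives
\begin{align*}
u(t_{k+\alpha})&=u(t_k)+\alpha hu'(t_k)+\calO(h^2),\\
u(t_{k+1})&=u(t_k)+h\bigl(b_1u'(t_k)+b_2u'(t_{k+\alpha})\bigr)+\calO(h^3).
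\end{align*}
Subtract these from \eqref{eq:ERK} and put $M_k=h^2+e_k$. By \eqref{eq:slope}, the first line gives $e_{k+\alpha}\le CM_k$, and the second then gives $M_{k+1}\le(1+Ch)M_k$.

For either scheme, $M_k$ starts at $\calO(h^2)$ and grows by a total factor of at most $(1+Ch)^L\le\exp(C)$. So $e_s=\calO(h^2)$ at every node from the start on. The remaining claims in (i) follow from the Lipschitz bounds on $\partial_zf$, $\partial_\theta f$ and $\nabla\phi$. \qed

\begin{remark}
The bounds in Assumption~\ref{ass}(a) are needed only on bounded sets. Indeed, by (b) alone, $N_k=1+\max_{s\le k}|\rz_s|$ satisfies $N_{k+1}\le(1+Ch)N_k$. All continuous and discrete states therefore lie in a ball that does not depend on $L$, and the proofs use $f$ only for states in that ball and for $|\theta|\le\|\theta\|_{C^0}$. This covers activation functions such as $f(z,\theta)=\theta^{(3)}\tanh(\theta^{(1)}z+\theta^{(2)})$.
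\end{remark}

\end{document}
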